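\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\def\R{{\mathbb R}}
\def\X{{\mathcal X}}
\def\D{{\mathcal D}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\gNN{g_{\mathrm{NN}}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{On a short proof of the rate of convergence of public and private
{\sc Proto-NN} classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gy\"orfi, Kroll and Walk bounded the excess error probability of the
{\sc Proto-NN} classifier in a separable metric space under a generalized
Lipschitz condition and a margin condition. In the first part of this note we
give a shorter proof of their theorem, under the same assumptions and with
explicit constants. The estimation error is controlled by the variance of an
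average of unit vectors, and the approximation error by one application of the
margin condition at a random level that is independent of the predictor. The
second part concerns local differential privacy. Their rate for privatised data
follows by changing one second moment in the same proof, and the same
comparison of label vectors gives a self-contained proof of their theorem on
strong universal consistency.
\end{abstract}

\section{Introduction}

Throughout, $X$ is a random element of a separable metric space $(\X,\rho)$,
its distribution on the Borel sets is $\mu$, and $Y\in\{\pm1\}$ is its label.
Write $m(x)=\EXP\{Y\mid X=x\}$ for the regression function. Since
$\IND_{\{g(X)\ne Y\}}=(1-Yg(X))/2$, a decision function
$g\colon\X\to\{\pm1\}$ has error probability
\begin{equation}\label{lin}
L(g)=\PROB\{g(X)\ne Y\}=\frac12-\frac12\int g\,m\,d\mu .
\end{equation}
The minimum $L^*$ is therefore attained by the Bayes rule $g^*=\sign m$, where
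$\sign 0=1$, and
\begin{equation}\label{excess}
L(g)-L^*=\int |m|\,\IND_{\{g\ne g^*\}}\,d\mu .
\end{equation}
A classifier has to be built from a sample
$\D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ of independent copies of $(X,Y)$, or from
a privatised version of this sample.

The {\sc Proto-NN} classifier of Gy\"orfi and Weiss \cite{GyWe21} takes a
majority vote in each cell of a random Voronoi partition. They proved its
strong universal consistency and left its rate of convergence open. Gy\"orfi,
Kroll and Walk \cite{GyKrWa26} obtained a rate, both for raw data and for data
privatised in the manner of Berrett and Butucea \cite{BeBu19}. For $\X=\R^d$,
Bettinger, Portier and Saumard \cite{BePoSa26} have since given pointwise
bounds for the corresponding regression estimate. These rest on the Euclidean
geometry of the cells, and we know of no proof of the metric space rates other
than the one in \cite{GyKrWa26}.

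The purpose of this note is to simplify that proof. We keep its comparison
rule, which gives each cell the Bayes label of its nucleus. We also keep its
use of the law of the mass of a nearest neighbour ball (see Biau and Devroye
\cite{BiDe15}), followed by Jensen's inequality. The rest is replaced as
follows.
\begin{itemize}
\item For the estimation error, \cite{GyKrWa26} introduces a regression
estimate, its conditional mean and the Bayes rule of a quantized problem. It
then bounds the probability of a wrong sign in each cell and averages over the
random cell masses. None of these steps is needed. By \eqref{lin} the error
probability is an affine function of the vector of cell labels, and
{\sc Proto-NN} minimizes the empirical version of this function. The
Cauchy--Schwarz inequality then treats all cells at once, with or without
privacy noise.
\item For the approximation error, \cite{GyKrWa26} constructs a family of
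convex majorants and integrates them by parts against the margin distribution.
We keep the weight $|m|$ in \eqref{excess} and condition on the mass of the
nearest neighbour ball. The margin condition then applies as it stands.
\end{itemize}
The tools themselves are classical. The first is the basic inequality of
empirical risk minimization, due to Vapnik and Chervonenkis; see Devroye,
Gy\"orfi and Lugosi \cite[Lemma~8.2]{DeGyLu96}, and Chapter~27 there for bounds
of order $\sqrt{k/n}$ for majority votes on $k$ cells. The second is the
argument by which Audibert and Tsybakov \cite{AuTs05} pass from a uniform error
bound to an excess error bound. Here independence takes the place of
uniformity.

Section~\ref{s:raw} states the main result, the rate for raw data
(Theorem~\ref{t:rate}). Section~\ref{s:private} states consistency
(Theorem~\ref{t:cons}) and the rate (Theorem~\ref{t:prate}) for privatised
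data. The theorems are numbered as in \cite{GyKrWa26}. Their proofs, in
Section~\ref{s:proofs}, assume no result of \cite{GyKrWa26} or \cite{GyWe21}.

\section{Classification from raw data}\label{s:raw}

Let $X'_1,X'_2,\dots$ be i.i.d.\ with distribution $\mu$, independent of $\D_n$
and $(X,Y)$. The first $k$ of these points are the \emph{prototypes}. Denote by
$N_k(x)$ the prototype nearest to $x$, the smallest index winning in case of a
tie, and by $A_{k,j}$ the set of those $x$ for which the winning index is $j$.
The Voronoi cells $A_{k,1},\dots,A_{k,k}$ partition $\X$. We record the $i$-th
observation as the vector
\[
V_i=\bigl(Y_i\IND_{\{X_i\in A_{k,1}\}},\dots,
          Y_i\IND_{\{X_i\in A_{k,k}\}}\bigr)\in\R^k ,
\]
which has one coordinate equal to $\pm1$ and all others equal to zero. The
{\sc Proto-NN} rule is
\[
g_n(x)=\sign\nu_{n,j}\quad\text{for }x\in A_{k,j},
\qquad\text{where}\quad \nu_n=\frac1n\sum_{i=1}^n V_i .
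\]

Let $H_x(r)=\PROB\{\rho(x,X)\le r\}$ be the mass of the closed ball with centre
$x$ and radius $r$. The \emph{generalized Lipschitz condition} of \cite{GyWe21}
requires that
\begin{equation}\label{Lip}
|m(x)-m(z)|\le h\bigl(H_x(\rho(x,z))\bigr),\qquad x,z\in\X,
\end{equation}
for an increasing function $h\colon[0,1]\to[0,\infty)$ with $h(0+)=0$. The
\emph{margin condition}, which goes back to Mammen and Tsybakov \cite{MaTs99},
requires that
\begin{equation}\label{margin}
\PROB\{0<|m(X)|\le t\}\le c^*t^\gamma,\qquad 0<t\le1 .
\end{equation}
As $|m(X)|\le1$ a.s., inequality \eqref{margin} then holds for all $t\ge0$.

\begin{theorem}\label{t:rate}
Let every distribution function $H_x$, $x\in\X$, be continuous. Suppose that
\eqref{Lip} and \eqref{margin} hold with $\gamma>0$ and with $h^{1+\gamma}$
concave. Then, for all $n,k\ge1$,
\[
\EXP\{L(g_n)\}-L^*\le c^*\,h(1/k)^{1+\gamma}+\sqrt{\frac kn}.
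\]
\end{theorem}

\noindent
{\sc Remark 1.}
This is Theorem~1 of \cite{GyKrWa26}, with the two $O$-terms made explicit. The
proof given there has the constant $c^*2^{1+\gamma}/(1+\gamma)$ in place of
$c^*$.

\medskip\noindent
{\sc Remark 2.}
Concavity enters only in the last line of the proof. Without it the first term
is $c^*\EXP\{h(U)^{1+\gamma}\}$, where $U$ is the minimum of $k$ independent
uniform variables on $[0,1]$. Since $\PROB\{U>u\}\le e^{-ku}$, we have
$\EXP\{U^a\}\le\Gamma(1+a)k^{-a}$ for all $a>0$. So for $h(u)=c_0u^{1/d}$ and
$k$ of order $n^{d/(d+2+2\gamma)}$, the rate
$n^{-(1+\gamma)/(d+2+2\gamma)}$ of \cite[Remark~2]{GyKrWa26} is valid for every
$\gamma>0$, including the non-concave range $1+\gamma>d$.

\section{Classification from locally private data}\label{s:private}

In the mechanism of \cite{GyKrWa26} the prototypes are public, and the holder
of $(X_i,Y_i)$ releases only
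\[
Z_i=V_i+\sigma_Z(\epsilon_{i,1},\dots,\epsilon_{i,k}).
\]
Here $\sigma_Z>0$ is fixed, and the $\epsilon_{i,j}$ are i.i.d.\ with the
Laplace density $e^{-\sqrt2|t|}/\sqrt2$, independent of everything else. They
have mean zero and variance one. Two possible values of $V_i$ are at
$\ell_1$-distance at most $2$, so changing $(X_i,Y_i)$ changes the conditional
density of $Z_i$ by a factor of at most $e^{2\sqrt2/\sigma_Z}$. Hence
$\sigma_Z=2\sqrt2/\alpha$ gives $\alpha$-local differential privacy, as in
\cite{BeBu19}. The private rule is
\[
\widetilde g_n(x)=\sign\widetilde\nu_{n,j}\quad\text{for }x\in A_{k,j},
\qquad\text{where}\quad \widetilde\nu_n=\frac1n\sum_{i=1}^n Z_i .
\]
Its consistency requires no condition on $m$ or on $H_x$.

\begin{theorem}\label{t:cons}
Let $k=k_n\to\infty$ with $k_n=o(\sqrt n)$. Then $L(\widetilde g_n)\to L^*$
almost surely, whatever the distribution of $(X,Y)$.
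\end{theorem}

In the rate of convergence, the noise affects only the second term.

\begin{theorem}\label{t:prate}
Under the assumptions of Theorem~\ref{t:rate}, for all $n,k\ge1$,
\[
\EXP\{L(\widetilde g_n)\}-L^*
\le c^*\,h(1/k)^{1+\gamma}+\sqrt{\frac{k(1+k\sigma_Z^2)}{n}}.
\]
\end{theorem}

\noindent
{\sc Remark 3.}
The second term is at most $(1+\sigma_Z)k/\sqrt n$, which gives the bound
$O(k/\sqrt n)$ stated in \cite[Theorem~3]{GyKrWa26}.

\section{Proofs}\label{s:proofs}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm on $\R^k$, and $\EXP'$ for the conditional expectation given
the prototypes. Given the prototypes, the $V_i$ are i.i.d., and so are the
$Z_i$. Both have mean $\nu$, where $\nu_j=\int_{A_{k,j}}m\,d\mu$.

\subsection{Proof of Theorem \ref{t:rate}}

\begin{proof}
We compare $g_n$ with the rule $\gNN(x)=g^*(N_k(x))$.

\emph{Estimation error.} Let $\hat s,s\in\{\pm1\}^k$ be the cell labels of
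$g_n$ and $\gNN$, that is, $\hat s_j=\sign\nu_{n,j}$ and $s_j=g^*(X'_j)$. Then
$\langle s,\nu_n\rangle\le\langle\hat s,\nu_n\rangle$ and
$\|s-\hat s\|\le2\sqrt k$. By \eqref{lin} and the Cauchy--Schwarz inequality,
\begin{equation}\label{compare}
L(g_n)-L(\gNN)
=\tfrac12\langle s-\hat s,\nu\rangle
\le\tfrac12\langle s-\hat s,\nu-\nu_n\rangle
\le\sqrt k\,\|\nu_n-\nu\| .
\end{equation}
The right-hand side has expectation at most $\sqrt{k/n}$, because
\begin{equation}\label{var}
\EXP'\{\|\nu_n-\nu\|^2\}\le\frac{\EXP'\{\|V_1\|^2\}}{n}=\frac1n .
\end{equation}

\emph{Approximation error.} Put
\[
U=H_X\bigl(\rho(X,N_k(X))\bigr)=\min_{1\le j\le k}H_X\bigl(\rho(X,X'_j)\bigr).
\]
Given $X=x$, the distances $\rho(x,X'_j)$ are i.i.d.\ with the continuous
distribution function $H_x$, so $U$ is the minimum of $k$ independent uniform
variables on $[0,1]$. This law does not depend on $x$. Thus $U$ is independent
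of $X$, and $\EXP\{U\}=1/(k+1)$.

If $\gNN(X)\ne g^*(X)$, then $m(X)$ and $m(N_k(X))$ have different signs, and
\eqref{Lip} gives $|m(X)|\le|m(X)-m(N_k(X))|\le h(U)$. Use \eqref{excess}, then
\eqref{margin} with $t=h(U)$ conditionally on $U$, and finally Jensen's
inequality for the increasing concave function $h^{1+\gamma}$:
\begin{align*}
\EXP\{L(\gNN)\}-L^*
&\le\EXP\bigl\{|m(X)|\,\IND_{\{0<|m(X)|\le h(U)\}}\bigr\}\\
&\le c^*\,\EXP\{h(U)^{1+\gamma}\}
\le c^*\,h(1/k)^{1+\gamma}.
\end{align*}
Adding the two bounds proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{t:cons}}

The approximation by a continuous function and the union bound below follow
\cite{GyWe21}. Exponential moments of the Laplace noise were used for the same
purpose by Berrett, Gy\"orfi and Walk \cite{BeGyWa21} and in \cite{GyKrWa26}.

\begin{proof}
Let $f\colon\X\to[-1,1]$ be continuous, and put $s_j=f(X'_j)$ and
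$\hat s_j=\sign\widetilde\nu_{n,j}$. Again
$\langle s,\widetilde\nu_n\rangle\le\langle\hat s,\widetilde\nu_n\rangle$ and
$|s_j-\hat s_j|\le2$, so \eqref{lin} gives
\begin{align}
L(\widetilde g_n)-L^*
&=\frac12\int(g^*-f\circ N_k)\,m\,d\mu+\frac12\langle s-\hat s,\nu\rangle
\nonumber\\
&\le\frac12\int|g^*-f\circ N_k|\,d\mu+\Delta_n,\label{cons}
\end{align}
where
\[
\Delta_n=\sum_{j=1}^k|\widetilde\nu_{n,j}-\nu_j|
=\max_{u\in\{\pm1\}^k}\langle u,\widetilde\nu_n-\nu\rangle .
\]

Fix $u\in\{\pm1\}^k$. Since $|\langle u,V_1\rangle|\le1$, Hoeffding's lemma
gives $\EXP'\{e^{t\langle u,V_1-\nu\rangle}\}\le e^{t^2/2}$. Also,
$\EXP\{e^{t\epsilon_{1,1}}\}=(1-t^2/2)^{-1}\le e^{t^2}$ for $|t|\le1$. By
independence, for $n\ge\sigma_Z^2$,
\[
\EXP'\bigl\{e^{\sqrt n\langle u,\widetilde\nu_n-\nu\rangle}\bigr\}
=\Bigl(\EXP'\bigl\{e^{\langle u,Z_1-\nu\rangle/\sqrt n}\bigr\}\Bigr)^n
\le e^{1/2+k\sigma_Z^2}.
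\]
Markov's inequality and a union bound now yield, for $\delta>0$,
\[
\PROB\{\Delta_n>\delta\}\le2^{k}e^{1/2+k\sigma_Z^2-\delta\sqrt n}.
\]
This is summable in $n$ because $k=k_n=o(\sqrt n)$. By the Borel--Cantelli
lemma, $\Delta_n\to0$ a.s.

For the integral in \eqref{cons} we use the argument of Cover and Hart
\cite{CoHa67}. Take a countable base of the topology of $\X$. Almost surely,
each base set of positive measure contains some $X'_j$. Then $N_k(x)\to x$ for
every $x$ outside the union of the base sets of measure zero, hence for
$\mu$-almost every $x$. By dominated convergence in \eqref{cons}, on an event
of probability one that does not depend on $f$,
\[
\limsup_{n\to\infty}L(\widetilde g_n)-L^*\le\frac12\int|g^*-f|\,d\mu .
\]
Bounded continuous functions are dense in $L_1(\mu)$ for every Borel
probability measure on a metric space, and truncation to $[-1,1]$ does not
increase the distance to $g^*$. So the infimum of the right-hand side over $f$
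is zero.
\end{proof}

\subsection{Proof of Theorem \ref{t:prate}}

\begin{proof}
Inequality \eqref{compare} holds with $\widetilde g_n$ and $\widetilde\nu_n$ in
place of $g_n$ and $\nu_n$, for the same reason. In \eqref{var}, the second
moment $\EXP'\{\|V_1\|^2\}=1$ becomes $\EXP'\{\|Z_1\|^2\}=1+k\sigma_Z^2$. The
approximation error is unchanged.
\end{proof}

\end{document}
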